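# ACCELERATED CONVERGENCE OF BLOCK LMS AND NLMS ADAPTIVE ALGORITHMS WITHOUT MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast the block LMS and NLMS algorithms can converge in mean square when their gains and block lengths vary with time but are fixed in advance. The samples are independent and identically distributed and obey two standard fourth-moment bounds, with condition number $\kappa$ and statistical condition number $D$. Four results are proved: (i) an explicit schedule reduces the error by a factor $\delta$, down to the measurement noise level, with $O(\sqrt{\kappa D}\log(1/\delta))$ samples, which is the rate of accelerated momentum methods; (ii) for $D\ge2$ and $\kappa\ge2D$, no predetermined schedule has a better worst-case order; (iii) in the same range, every constant block length loses at least a factor of order $\log^2(\kappa/D)$; and (iv) for white input with $D\ge2$ whose power is known within a factor $\chi\geq2$, the optimum LMS convergence time at a given block length has exact order $\chi^\theta$, with $\theta$ in closed form.

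## INTRODUCTION

The basic design question for the LMS algorithm and its normalized version (NLMS) is how fast they can be made to converge by the choice of adjustment gain. Hsia [1] answered it for independent input vectors with $N$ independent and identically distributed (iid) elements of kurtosis $\gamma$. The best LMS gain then gives a time constant of about $N+\gamma-1$ samples. With colored input and a constant gain, the worst-case time constant grows in proportion to the eigenvalue spread [2].

The known remedy of comparable cost is to change the algorithm by adding momentum. Jain et al. [3] showed that a suitable momentum method has a time constant of order $\sqrt{\kappa D}$, against $\kappa$ for LMS. These two numbers are defined in (4) below, and $D=N+\gamma-1$ in the model of [1]. Liu and Wright [4] accelerated the randomized Kaczmarz method [5], a case of NLMS, in a similar way.

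With exact gradients, momentum is unnecessary. Chebyshev gains accelerate steepest descent on quadratics [6], and a fractal ordering limits their sensitivity to additive perturbations [7,8]. Related schedules accelerate convex minimization [9,10]. Extensions to stochastic gradients, including the allocation of batch sizes, have been studied for noise of bounded variance [11-13]. The gradient noise of LMS, however, is proportional to the current error. A long step enlarges the error, and the enlarged error feeds noise into every mode during the following steps. Chebyshev gains have been applied to block Kaczmarz iterations [14], but the accelerated bound there concerns the mean iterate, which does not see this feedback.

Our aim is to show that scalar gains and block lengths alone attain the time constant $\sqrt{\kappa D}$ in mean square, under the moment assumptions of [3], and that this order is the best possible for predetermined schedules. We also show that the block length has to vary. The ordering of the gains and the study of their partial products follow ideas of [7,8]. The use of logarithmic potentials, and of a distribution over curvatures for lower bounds, is classical and is described in [10]. The new elements are a summable damping of the Chebyshev distribution, the enlargement of the blocks that precede a long step, and the estimate of the noise feedback.

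## BLOCK LMS AND NLMS ALGORITHMS

Let $(x_i,y_i)$ be iid pairs with $x_i\in\mathbb R^N$ and

$$y_i=x_i^Tw^*+n_i,\qquad E[n_i\mid x_i]=0,\qquad E[n_i^2\mid x_i]\le\sigma^2. \tag{1}$$

Update $k$ uses a block $B_k$ of $b_k$ fresh samples [15]:

$$\text{LMS:}\quad w_{k+1}=w_k+\frac{\mu_k}{b_k}\sum_{i\in B_k}x_i(y_i-x_i^Tw_k), \tag{2}$$

$$\text{NLMS:}\quad w_{k+1}=w_k+\frac{\mu_k}{b_k}\sum_{i\in B_k}\frac{x_i(y_i-x_i^Tw_k)}{\|x_i\|^2}. \tag{3}$$

A *schedule* is a finite deterministic list of pairs $(\mu_k,b_k)$. It uses $\sum b_k$ samples. Since (3) is (2) applied to $(x_i,y_i)/\|x_i\|$, we work with (2). For NLMS, we require $x_i\ne0$, and all assumptions and error measures refer to the normalized data.

Let $R=E[xx^T]$. We assume that positive numbers $r,D,\kappa$ are known such that

$$E[\|x\|^2xx^T]\preceq rR,\qquad E[(x^TR^{-1}x)\,xx^T]\preceq DR,\qquad R\succeq\frac r\kappa I. \tag{4}$$

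The first and third conditions imply the second with $D=\kappa$, so we take $D\le\kappa$. Taking traces (after whitening, in the second condition) and using Jensen's inequality gives $\operatorname{tr}R\le r$ and $N\le D$.

Rescaling $x$ and $w$ inversely only multiplies all gains by a constant, so we may assume $r=D$. Put $\chi=\kappa/D$. The eigenvalues of $R$ then lie in $[1/\chi,\Lambda]$ with $\Lambda=D$. If it is also known that $R\preceq(r/D)I$, we take $\Lambda=1$.

Write $\varepsilon=w-w^*$ and $\|\varepsilon\|_Q^2=\varepsilon^TQ\varepsilon$. Thus $\|\varepsilon\|_R^2$ is the excess mean square error. An update with parameters $(\mu,b)$ maps $\varepsilon$ to $(I-\mu R)\varepsilon+\zeta$, where, conditionally on the past,

$$E\zeta=0,\qquad E\|\zeta\|_Q^2\le\frac{D\mu^2}{b}\left(\|\varepsilon\|_R^2+\sigma^2\right)\quad\text{for } Q=I\text{ and }Q=R^{-1}. \tag{5}$$

This follows from (1) and (4) on bounding the variance of one sample by its second moment. The vectors $\zeta$ are martingale differences, so their contributions to any later mean square error add. We shall also use

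$$S=R(I+R)^{-1},\qquad S^{-1}=I+R^{-1}.$$

The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

## ADJUSTMENT GAIN DESIGN

The schedule repeats a cycle of $M-1$ long steps, where $M=2^J\ge2$. For $0<t<M$, let $\ell_t$ be the largest power of 2 dividing $t$. If $t=\sum t_j2^j$ in binary, let $u_t=\sum t_j2^{-j-1}$. This is the van der Corput sequence, and $1/(2\ell_t)\le u_t<1/\ell_t$. Define

$$G(v)=\sqrt v\left(1+\sum_{j=0}^J\frac{\eta_jv}{v+4^{-j}}\right),\qquad \eta_j=\frac1{(1+\min(j,J-j))^2}. \tag{6}$$

The term $\sqrt v$ describes the distribution of Chebyshev roots near an endpoint. The other terms supply damping at each scale. Since $\sum\eta_j<4$, we have $\sqrt v\le G(v)\le5\sqrt v$ and $0<G'(v)\le C/\sqrt v$.

The gain of long step $t$ is $\mu_t=1/v_t$, where $G(v_t)=u_t$. Hence

$$\ell_t^2\le\mu_t\le100\,\ell_t^2. \tag{7}$$

Each long step will be accompanied by short steps that damp the mode with eigenvalue $\lambda$ by at least the factor $e^{-A\lambda}$. For $0\le s<t\le M$ we therefore put $d=t-s$ and

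$$P(\lambda)=\prod_{s<i<t}|1-\mu_i\lambda|e^{-A\lambda},\qquad W(s,t)=\sup_{\lambda>0}\left(\frac{\lambda P(\lambda)}{1+\lambda}\right)^2 .$$

Call an index $m\in(s,t)$ *exceptional* if $\ell_m\ge d$. There is at most one such index, and there is none when $s=0$. Finally, let

$$\rho(d)=\min(d,M/d),\qquad 1\le d\le M .$$

Multiplying $d$ by $q\ge1$ changes $\rho(d)$ by a factor between $1/q$ and $q$.

**Lemma 1**

There is an absolute constant $A\ge1$ such that

$$W(s,t)\le C\rho(d)^{0.02}d^{-4}\times\begin{cases}1&\text{if no index is exceptional,}\\(\ell_m/d)^4&\text{if } m \text{ is exceptional.}\end{cases} \tag{8}$$

*Proof:* The case $d=1$ is immediate, so let $d\ge2$. Fix $\lambda$ and put

$$X=d\sqrt\lambda,\qquad Y=2+X,\qquad \psi(v)=\log|1-\lambda/v|,\qquad v^*=G^{-1}(1)\in[1/25,1].$$

*Step 1: the average of $\psi$.* For $\beta\ge0$, integration by parts gives

$$\int_0^\infty\psi(v)\,d\!\left(\frac{v^{3/2}}{v+\beta}\right)=-\frac{\lambda}{\lambda+\beta}\,\mathrm{p.v.}\!\int_0^\infty\left(\frac\beta{v+\beta}+\frac\lambda{v-\lambda}\right)\frac{dv}{\sqrt v}=-\frac{\pi\lambda\sqrt\beta}{\lambda+\beta}.$$

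Also $\int_{v^*}^\infty\psi\,dG\ge-C_0\lambda$ for an absolute $C_0$. For $\lambda\le1/50$ this follows from $\psi(v)\ge-2\lambda/v$. For $\lambda>1/50$, scaling bounds the integral of the negative part of $\psi$ by $C\sqrt\lambda\le C\lambda$. With $A=C_0+1$ we obtain

$$\int_0^{v^*}\psi\,dG-A\lambda\le-\Gamma,\qquad \Gamma=\lambda+\pi\sum_{j=0}^J\frac{\eta_j2^{-j}\lambda}{\lambda+4^{-j}}. \tag{9}$$

Suppose $X\ge1$. If $\lambda\ge1$, then $\Gamma\ge\sqrt\lambda$. Otherwise choose $j\le J$ with $4^{-j}\le\lambda<4^{1-j}$. Then $\Gamma\ge c\eta_j\sqrt\lambda$, and $d/X\le2^j\le2d$ gives $\min(2^j,M/2^j)\le2X\rho(d)$. In both cases

$$(d-1)\Gamma\ge\frac{cX}{\log^2(4X\rho(d))}\qquad(X\ge1). \tag{10}$$

*Step 2: discrepancy.* For $0<u\le1$ let $\Delta(u)=\#\{s<i<t:u_i\le u\}-(d-1)u$. We claim that

$$|\Delta(u)|\le C\log(2+du). \tag{11}$$

Split the index range into maximal aligned dyadic intervals. There are at most two of each length. On an interval of length $L$, the points $u_i$ form a grid of spacing $1/L$, which contributes at most 1 to $|\Delta|$. At most $C\log(2+du)$ intervals have $L>1/u$.

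The remaining intervals form at most two strings of consecutive integers, of total length at most $4/u$. Indices with $u_i\le u$ have $\ell_i\ge1/(2u)$, so they are at least $1/(2u)$ apart. These strings therefore contribute at most a constant, which proves (11).

*Step 3: from the average to the sum.* We use the argument of Koksma's inequality [16]. Let $\tilde\psi$ be $\psi$ clipped to $[-7\log Y,7\log Y]$. Put $H=1+\lambda\mu_m$ if $m$ is exceptional, and $H=1$ if no index is. By (7), every nonexceptional index satisfies $\psi(v_i)\le\log(1+100X^2)\le7\log Y$. Hence

$$\sum_{s<i<t}\psi(v_i)\le\log H+\sum_{s<i<t}\tilde\psi(v_i),$$

and integration by parts gives

$$\sum_{s<i<t}\tilde\psi(v_i)=(d-1)\int_0^{v^*}\tilde\psi\,dG-\int_0^{v^*}\Delta(G(v))\tilde\psi'(v)\,dv .$$

On $v\le2\lambda$, both $|\Delta(G(v))|$ and the total variation of $\tilde\psi$ are at most $C\log Y$. On $v\ge2\lambda$, we have $|\tilde\psi'|\le2\lambda/v^2$ and $|\Delta(G(v))|\le C\log(2+5X\sqrt{v/\lambda})$. So the last integral has magnitude at most $C\log^2Y$.

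Clipping increases $\psi$ only where $|1-\lambda/v|<Y^{-7}$. It therefore increases $(d-1)\int\psi\,dG$ by at most $Cd\sqrt\lambda\,Y^{-7}\le C$. Using (9), we get

$$\log\frac{X^2(1+X^2)P(\lambda)}H\le C\log^2Y-(d-1)\Gamma. \tag{12}$$

Let $h=\log(4\rho(d))>1$. If $X\ge h^4$, then (10) bounds the right side of (12) by $C\log^2Y-c\sqrt X\le C$. If $X<h^4$, the right side is at most $C\log^2(2+h^4)\le0.01h+C$. Thus

$$\lambda P(\lambda)\le C\rho(d)^{0.01}d^{-2}\,\frac{H}{1+X^2}.$$

In the exceptional case, (7) gives $H\le100(\ell_m/d)^2(1+X^2)$. Squaring yields (8). ∎

## GUARDED LONG STEP

We now surround a long step with short ones. Fix a gain $\mu\ge1$ and a noise level $0<\nu\le1/(10A)$. Let $J_0=\lceil\log_2\Lambda\rceil$ and $\tau_j=2^{-j}$. For $0\le j\le J_0$, *run* $j$ consists of $\lceil A\tau_j\Lambda\rceil$ identical updates, with gain and block length

$$g_j=\frac{A\tau_j}{\lceil A\tau_j\Lambda\rceil},\qquad \left\lceil\frac{Dg_j}{\nu\tau_j^{3/4}}\right\rceil .$$

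A *guarded step* has three parts:

1. the descending sweep, consisting of runs $0,1,\dots,J_0$;
2. one update with gain $\mu$ and block length $\lceil D/\nu\rceil$;
3. the ascending sweep, consisting of runs $J_0,\dots,1,0$.

It has at most $C\Lambda$ updates. Since $\sum\tau_j^{1/4}\le C$ and $\Lambda\le D$, it uses at most $CD/\nu$ samples.

**Lemma 2**

Let the starting error $\varepsilon$ be given, and put $V=\|\varepsilon\|_S^2+\sigma^2$.

(i) The error $\varepsilon'$ after the descending sweep satisfies

$$E\|\varepsilon'\|_{R^p}^2\le\|\varepsilon\|_S^2+C\nu V\qquad\text{for } p=1 \text{ and } p=5/4. \tag{13}$$

(ii) The error after the guarded step is $F(R)\varepsilon+\xi$, where $F$ is a deterministic polynomial and

$$|F(\lambda)|\le|1-\mu\lambda|e^{-A\lambda}\ \text{ on }[0,\Lambda],\qquad E\xi=0,\qquad E\|\xi\|_{S^{-1}}^2\le C\nu\mu^2V. \tag{14}$$

*Proof:* All factors $1-g_j\lambda$ lie in $[0,1]$. Run $j$ multiplies the mode $\lambda$ by at most $e^{-A\tau_j\lambda}\le e^{-\tau_j\lambda}$, which gives the bound on $F$. For any consecutive short steps with gains $g^{(1)},g^{(2)},\dots$, telescoping gives

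$$\sum_ig^{(i)}\lambda\prod_{l<i}(1-g^{(l)}\lambda)^2\le1. \tag{15}$$

Within run $j$, the coefficient in (5) is at most $\nu\tau_j^{3/4}g_j$.

*Descending sweep.* Let $f_j$ be $\sigma^2$ plus the average excess mean square error before the updates of run $j$. By (5), the noise vectors created in this run satisfy

$$\sum E\|\zeta\|_Q^2\le A\nu\tau_j^{7/4}f_j,\qquad Q=I,\ R^{-1}. \tag{16}$$

A vector $\zeta$ created in run $i\le j$ contributes at most $2E\|\zeta\|^2/\tau_i$ to $f_j$. For $i\ge j-1$ this follows from (15). For $i\le j-2$, the vector has passed through run $i+1$, and $\lambda e^{-\tau_i\lambda}\le1/\tau_i$.

A mode of the starting error enters $f_0$ with weight at most $\min(\lambda,1)$, and enters the later $f_j$ with weight at most $\lambda e^{-2\lambda}$. Both weights are at most $2\lambda/(1+\lambda)$. Therefore

$$f_j\le2V+2A\nu\sum_{i\le j}\tau_i^{3/4}f_i .$$

Since $\sum\tau_i^{3/4}<2.5$ and $A\nu\le0.1$, we conclude that $\max f_j\le4V$.

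A noise vector from run $j$ contributes at most $\tau_j^{-p}E\|\zeta\|^2$ to $E\|\varepsilon'\|_{R^p}^2$. For $j<J_0$ this holds because $\lambda^pe^{-\tau_j\lambda}\le\tau_j^{-p}$, and for $j=J_0$ because $\lambda\le1/\tau_{J_0}$. Moreover $\lambda^pe^{-2\lambda}\le\lambda/(1+\lambda)$. As $\sum\tau_j^{7/4-p}\le C$, (16) proves (13).

*Long update.* By (5) and (13), its noise has mean square at most $C\nu\mu^2V$ in both norms. Let $U(\lambda)=\min(\lambda,\lambda^{-3/4})\le1$. We have

$$(1-\mu\lambda)^2U(\lambda)\le\mu^2(\lambda+\lambda^{5/4}).$$

So, by (13), the error $\varepsilon''$ after this update satisfies $E\|\varepsilon''\|_{U(R)}^2\le C\mu^2V$.

*Ascending sweep.* Let $T$ be the sum, over this sweep, of the expected right sides of the noise bound in (5). The term $\sigma^2$ contributes at most $C\nu\sigma^2$ to $T$. By (15), noise created within the sweep contributes at most $\nu T$. A mode of $\varepsilon''$ enters with weight at most

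$$C\nu\sum_j\tau_j^{7/4}\lambda e^{-\tau_j\lambda}\le C\nu U(\lambda),$$

because run $j<J_0$ is preceded by run $j+1$, and $\tau_{J_0}\lambda\le1$. Hence $T\le C\nu\mu^2V$.

Finally, the noise (16) of the descending sweep totals at most $C\nu V$. It is subsequently multiplied by factors of modulus at most $|1-\mu\lambda|e^{-\lambda}\le\mu$. Adding the three contributions and using $S^{-1}=I+R^{-1}$ proves (14). ∎

## BLOCK LENGTH DESIGN

Noise created shortly before a long step is amplified by that step, however accurate the step itself may be. We therefore enlarge the blocks in a short interval before each long step. For $0<s<M$ put

$$L_s=\max\{\rho(\ell_m):\ s\le m<M,\ \ m-s\le\ell_m\,\rho(\ell_m)^{-1/4}\},\qquad \nu_s=\nu_0L_s^{-0.2}. \tag{17}$$

Note that $L_s\ge\rho(\ell_s)\geq1$. A *cycle* consists of the guarded steps with parameters $(\mu_s,\nu_s)$, for $s=1,\dots,M-1$. Let $\varepsilon_s$ be the error before step $s$, and let $\varepsilon_M$ be the error at the end.

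**Lemma 3**

For a suitable absolute constant $\nu_0$, a cycle uses at most $CDM$ samples and $C\Lambda M$ updates. For given $\varepsilon_1$,

$$E\|\varepsilon_M\|_S^2\le CM^{-4}\|\varepsilon_1\|_{S^{-1}}^2+\sigma^2/8. \tag{18}$$

*Proof:* Sums over $\ell$ run over the powers of 2 below $M$. For each fixed $p>0$, the sum $\sum_\ell\rho(\ell)^{-p}$ is bounded independently of $M$.

At most $M/\ell$ indices $m$ have $\ell_m=\ell$. Each is admissible in (17) for at most $2\ell\rho(\ell)^{-1/4}$ values of $s$. Thus

$$\sum_sL_s^{0.2}\le2M\sum_\ell\rho(\ell)^{-0.05}\le CM,$$

which gives the sample count. The update count is immediate.

*Step 1: weights.* Set $\ell_0=\ell_M=M$, and define

$$\Phi(d)=\rho(d)^{0.08}d^{-4},\qquad \omega_i=a\,\ell_i^4\rho(\ell_i)^{-0.1}.$$

The function $\Phi$ is decreasing, and $\Phi(d')\le17\Phi(d)$ whenever $d'\ge d/2$. If $i\ne t$ and $\ell_i=\ell\le\ell_t$, then $|t-i|=q\ell$ for a positive integer $q$, and

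$$\omega_i\Phi(|t-i|)\le a\,q^{-3}\rho(\ell)^{-0.02}.$$

We can therefore fix an absolute $a\in(0,1]$ such that

$$\sum_{\substack{0<i<M,\ i\ne t\\ \ell_i\le\ell_t}}2\omega_i\Phi(|t-i|)\le\frac1{136}\qquad(0\le t\le M). \tag{19}$$

*Step 2: a scalar majorant.* Let $V_t=E\|\varepsilon_t\|_S^2+\sigma^2$ and $E_1=\|\varepsilon_1\|_{S^{-1}}^2$. The vectors $\xi$ of Lemma 2 are martingale differences, so

$$V_t\le\sigma^2+W(0,t)E_1+\sum_{0<s<t}C\nu_s\mu_s^2W(s,t)V_s. \tag{20}$$

Choose $\nu_0\le1/(10A)$ so small that its product with the constants from (7), (8) and (20) is at most $a^2$. If $(s,t)$ has no exceptional index, the coefficient of $V_s$ in (20) is then at most $\omega_s\Phi(t-s)$. If $m$ is exceptional, the coefficient is at most

$$\omega_s\cdot a\,\ell_m^4\,\Phi(d)^2\cdot L_s^{-0.1}\rho(d)^{-0.14},\qquad d=t-s. \tag{21}$$

We claim that the last factor satisfies $L_s^{-0.1}\rho(d)^{-0.14}\le\rho(\ell_m)^{-0.1}$. If $m$ is admissible in (17), then $L_s\ge\rho(\ell_m)$. If it is not, then $\ell_m\rho(\ell_m)^{-1/4}<d\le\ell_m$, so that $\rho(d)\ge\rho(\ell_m)^{3/4}$. The claim follows in either case. Hence (21) is at most $\omega_s\Phi(m-s)\,\omega_m\Phi(t-m)$.

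Now define

$$Z_t=\sigma^2+C\Phi(t)E_1+\sum_{0<s<t}2\omega_s\Phi(t-s)Z_s, \tag{22}$$

where $C$ is such that $W(0,t)\le C\Phi(t)$. Then $V_t\le Z_t$ by induction. Indeed, the nonexceptional terms of (20) total at most $\sum_s\omega_s\Phi(t-s)Z_s$. The exceptional terms, grouped by $m$, total at most

$$\sum_{m<t}\omega_m\Phi(t-m)\sum_{s<m}\omega_s\Phi(m-s)Z_s\le\sum_{m<t}\omega_m\Phi(t-m)Z_m .$$

*Step 3: summing the feedback.* Give a chain $s<i_1<\dots<i_q<t$ the weight

$$\Phi(i_1-s)\,2\omega_{i_1}\,\Phi(i_2-i_1)\cdots2\omega_{i_q}\,\Phi(t-i_q),$$

with weight $\Phi(t-s)$ when $q=0$. Let $\Sigma(s,t)$ be the total weight of the chains whose interior indices all satisfy $\ell_i\le\min(\ell_s,\ell_t)$. Splitting each chain at its first interior index of largest $\ell_i$ gives

$$\Sigma(s,t)\le\Phi(t-s)+\sum_{\substack{s<i<t\\ \ell_i\le\min(\ell_s,\ell_t)}}2\omega_i\,\Sigma(s,i)\,\Sigma(i,t).$$

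We show by induction on $t-s$ that $\Sigma(s,t)\le2\Phi(t-s)$. The longer of the gaps $i-s$ and $t-i$ has $\Phi$ value at most $17\Phi(t-s)$. The other gap is summed by (19), once at each endpoint. So the sum above is at most $(4\cdot17\cdot2/136)\Phi(t-s)=\Phi(t-s)$, as required.

Let $\Sigma_0(t)$ be defined like $\Sigma(0,t)$, but with the first factor $\Phi$ of every chain replaced by 1. The same splitting gives

$$\Sigma_0(t)\le1+\sum_{\substack{0<i<t\\ \ell_i\le\ell_t}}\Sigma_0(i)\,2\omega_i\,\Sigma(i,t).$$

By induction and (19), $\Sigma_0(t)\le1+4/136$.

Every chain from $0$ to $M$ satisfies the restriction on $\ell_i$. Expanding (22) therefore gives

$$Z_M=\sigma^2\Sigma_0(M)+CE_1\Sigma(0,M).$$

Since $\Phi(M)=M^{-4}$, subtracting $\sigma^2$ proves (18). ∎

## OPTIMUM CONVERGENCE RATE

**Theorem 1**

Let $r>0$, $1\le D\le\kappa$ and $0<\delta\le1/2$. There is a schedule with positive gains, depending only on these four numbers, that uses at most

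$$C\sqrt{\kappa D}\,\log(1/\delta) \tag{23}$$

samples and has the following property. For every iid model satisfying (1) and (4), and every initial error $\varepsilon_{\rm in}$, the final error satisfies

$$E\|\varepsilon_{\rm out}\|_R^2\le\delta\|\varepsilon_{\rm in}\|_R^2+\sigma^2 .$$

If $\sigma=0$, then also $E\|\varepsilon_{\rm out}\|^2\le\delta\|\varepsilon_{\rm in}\|^2$. For the subclass with $R\preceq(r/D)I$, the schedule can in addition be chosen to have at most $C\sqrt{\kappa/D}\,\log(1/\delta)$ updates.

*Proof:* We have $I/(2\chi)\preceq S\preceq I$. Choose a power of two $M$, of order $\sqrt\chi$, such that $4\chi^2CM^{-4}\le1/2$ for the constant $C$ in (18). Then each cycle gives

$$E\|\varepsilon_M\|_S^2\le\tfrac12\|\varepsilon_1\|_S^2+\sigma^2/8 .$$

When $\sigma=0$, it also gives $E\|\varepsilon_M\|^2\le\frac12\|\varepsilon_1\|^2$. After $\lceil\log_2(2/\delta)\rceil$ cycles, since $S\preceq R$,

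$$E\|\varepsilon\|_S^2\le\tfrac\delta2\|\varepsilon_{\rm in}\|_R^2+\sigma^2/4 .$$

Finish with one descending sweep, with an absolute $\nu$ such that $C\nu\le1/2$ in (13). This gives the bound on the excess error. When $\sigma=0$, (5) shows that no update of this sweep increases $E\|\varepsilon\|^2$. The counts follow from Lemma 3 and $D\sqrt\chi=\sqrt{\kappa D}$. ∎

*Remark (LMS):* Let $x=R^{1/2}z$, where $z$ has iid elements of zero mean, unit variance and kurtosis $\gamma$, and let the eigenvalues of $R$ lie in $[1/\chi,1]$. Then (4) holds with $r=D=N+\gamma-1$ and $\kappa=D\chi$. The time constant is $O((N+\gamma-1)\sqrt\chi)$ samples, spent in $O(\sqrt\chi)$ updates. Coloring the input of [1] thus costs only the square root of the eigenvalue spread.

*Remark (NLMS):* Sample uniformly from the $m$ unit rows of a consistent linear system with full column rank and smallest singular value $s_{\min}$. Then $r=1$ and $\kappa=m/s_{\min}^2$. Also $x^TR^{-1}x\le m$, so we may take $D\le m$. Theorem 1 gives $O(ms_{\min}^{-1}\log(1/\delta))$ row evaluations, the rate obtained with momentum in [4].

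For the converse we use the noise-free white inputs

$$x=\sqrt\lambda\,z,\qquad E[zz^T]=I,\qquad E[\|z\|^2zz^T]=DI,\qquad 1/\chi\le\lambda\le1. \tag{24}$$

They satisfy (4) with $r=D$ and $\kappa=D\chi$, and $R\preceq(r/D)I$. Every $D\ge N$ is realized by iid elements with $\gamma=D-N+1$. A direct calculation, given for $b=1$ in [1], shows that an update multiplies $E\|\varepsilon\|^2$ by exactly

$$1-2\mu\lambda+K\mu^2\lambda^2,\qquad K=1+\frac{D-1}b. \tag{25}$$

Define

$$\theta(K)=\frac{\pi}{\pi+2\arcsin K^{-1/2}}, \tag{26}$$

which lies strictly between $1/2$ and $1$ when $K>1$. Say that a schedule *achieves* $\delta$ if $E\|\varepsilon_{\rm out}\|^2\le\delta\|\varepsilon_{\rm in}\|^2$ for every $\lambda$ in (24). For white input, this is the same as the corresponding bound on the excess error.

**Theorem 2**

Let $D\ge2$ and $\chi\ge2$. Suppose that a schedule with arbitrary real gains achieves $\delta<1$, and let $K_k=1+(D-1)/b_k$. Then, for every $\theta$ with $1/2\le\theta\le\min_k\theta(K_k)$,

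$$\sum_k\frac{b_k}{b_k+D-1}\ge c(1-\theta)^2\chi^\theta\log(1/\delta). \tag{27}$$

In particular, the schedule uses at least $c\sqrt{\kappa D}\log(1/\delta)$ samples and $c\sqrt{\kappa/D}\log(1/\delta)$ updates.

*Proof:* Let $h(s)=\log(1-2s+Ks^2)$ and $\varphi=\arccos K^{-1/2}$, so that $\theta(K)=\pi/(2(\pi-\varphi))$. We use the standard integral

$$\int_0^\infty\log(1+\beta s)s^{-1-\theta}ds=\frac{\pi\beta^\theta}{\theta\sin\pi\theta}\qquad(|\arg\beta|<\pi,\ 0<\theta<1).$$

With $\beta=-1+i\sqrt{K-1}$ it gives

$$\int_0^\infty h(s)s^{-1-\theta}ds=\frac{2\pi K^{\theta/2}\cos(\theta(\pi-\varphi))}{\theta\sin\pi\theta}. \tag{28}$$

This is nonnegative for $\theta\le\theta(K)$, and it vanishes at $\theta=\theta(K)$.

Let $\mathfrak m$ be the measure with density $\theta\lambda^{-1-\theta}$ on $[1/\chi,1]$, plus a uniform measure of mass 48 on $[1/2,1]$. Its total mass exceeds $\chi^\theta$. We claim that for all real $\mu$, and all $K$ with $\theta(K)\ge\theta$,

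$$\int h(\mu\lambda)\,d\mathfrak m(\lambda)\ge-\frac{C}{(1-\theta)^2K}. \tag{29}$$

For $\mu\le0$ the integrand is nonnegative, so let $\mu>0$. The function $h$ is first negative and then positive. Hence (28) implies $\int_{1/\chi}^\infty h(\mu\lambda)\theta\lambda^{-1-\theta}d\lambda\ge0$. The part of this integral over $\lambda>1$ is at most $\log(1+K\mu^2)+4$. Writing $\bar h$ for the average of $h(\mu\lambda)$ over $[1/2,1]$, we get

$$\int h(\mu\lambda)\,d\mathfrak m\ge48\bar h-\log(1+K\mu^2)-4. \tag{30}$$

There are three cases.

(a) If $K\le64$, then $h(s)\ge2\log|1-s|$ gives $\bar h\ge2\log\max(1,\mu)-C$. So the right side of (30) is at least $-C$.

(b) If $K>64$ and $K\mu^2\ge1$, then $\bar h\ge\log(1+K\mu^2/8)$. So the right side of (30) is nonnegative.

(c) If $K>64$ and $K\mu^2<1$, use $h(s)\ge-3s+Ks^2/2$ for $0\le s\le K^{-1/2}$. The integral in (29) is then at least $-C\mu/(1-\theta)+6K\mu^2$, and we minimize over $\mu$.

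This proves (29). By (25), the logarithms of the factors of the schedule sum to at most $\log\delta$ for every $\lambda\in[1/\chi,1]$. Integrating against $\mathfrak m$ gives (27). For the last assertion take $\theta=1/2$, and note that each term in (27) is at most $\min(b_k/D,1)$. ∎

*Remark:* Normalization does not remove the bound, and neither does knowledge of the smallest eigenvalue. For $N\ge4$ take

$$x=\left(\sqrt\lambda\,z,\ \pm\chi^{-1/2},\ \pm\sqrt{(N-2)(2-\lambda)}\right),\qquad z\in\{\pm1\}^{N-2},$$

with independent fair signs. The norm of $x$ and the smallest eigenvalue of $R$ do not depend on $\lambda$, so NLMS is LMS with rescaled gains. The last two coordinates add only orthogonal noise to the error in the first $N-2$. For an initial error in those first coordinates, (25) with $D=N-2$ is therefore a lower bound on the factor per update. These inputs satisfy (4) with $D=N$ and $\kappa$ of order $N\chi$. The order (23) is thus optimum for NLMS also.

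## CONSTANT BLOCK LENGTH

We now show that varying the block length is necessary, and that the exponent (26) is exact for the inputs (24).

**Theorem 3**

Let $D\ge2$, $\chi\ge2$ and $\delta\le1/2$. Consider LMS schedules for (24) in which all blocks have the same length $b$, and put $K=1+(D-1)/b$.

(i) Whatever the value of $b$, achieving $\delta$ requires at least $cD\sqrt\chi\,(\log\chi)^2\log(1/\delta)$ samples.

(ii) The least number of updates that achieves $\delta$ is $\chi^{\theta(K)}\log(1/\delta)$, within factors depending only on $K$.

*Proof:* (i) Apply (27) with $\theta=1/2+\varphi/(2\pi)$, which is at most $\min(\theta(K),3/4)$. Since $b+D-1=(D-1)/\sin^2\varphi$, the number of samples is at least

$$c(D-1)\sqrt\chi\;\varphi^{-2}\exp\!\left(\frac{\varphi\log\chi}{2\pi}\right)\log(1/\delta).$$

Now use $e^x\ge x^2/2$ for $x\geq0$.

(ii) The lower bound is (27) with $\theta=\theta(K)$. For the upper bound, let $h_0=-\min h=-\log(1-1/K)$ and $q=\lceil h_0\rceil+2$. Consider the gains

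$$\mu_j=4\chi(q/j)^{1/\theta},\qquad j>q .$$

Put $s=4\chi\lambda\ge4$, so that $h(s)>2$ and $h$ is increasing beyond $s$. The sum $\sum_{j>q}h(\mu_j\lambda)$ exceeds the corresponding integral by at most the total variation $h(s)+2h_0$. By (28), that integral equals

$$q\theta s^\theta\int_0^sh(v)v^{-1-\theta}dv=-q\theta s^\theta\int_s^\infty h(v)v^{-1-\theta}dv\le-qh(s).$$

The sum is therefore at most $-1$.

Discard the gains with $j>L=\lceil q(4\chi)^\theta\rceil$. They total at most $L\theta/(1-\theta)$. Since $h(v)/v$ is bounded below for $v>0$, discarding them raises the sum by at most $C_KL\lambda$, where $C_K$ depends only on $K$. An update with gain $1/K$ contributes $h(\lambda/K)\le-\lambda/K$. Appending $\lceil KC_KL\rceil$ such updates restores the bound $-1$. The resulting cycle has length of order $\chi^\theta$, and we repeat it $\lceil\log(1/\delta)\rceil$ times. ∎

*Remark:* For ordinary LMS ($b=1$) with the input of [1], the exponent is

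$$\theta=\frac{\pi}{\pi+2\arcsin(N+\gamma-1)^{-1/2}} .$$

The number $N+\gamma-1$, which fixes the optimum rate when the input power is known, thus also fixes the cost of not knowing that power. For one Gaussian weight, $\theta=0.718\ldots$.

## CONCLUSION

For iid samples satisfying (4), with $D\ge2$ and $\kappa\ge2D$, the optimum worst-case time constant of block LMS over predetermined schedules has order $\sqrt{\kappa D}$. The same design applies to NLMS. Momentum is not needed to attain this order, but a varying block length is.

The guarantee concerns the end of the schedule, and the error can be large just after a long step. The constants have not been optimized. With measurement noise, Theorem 1 reaches the level $\sigma^2$ but does not give the optimal variance term obtained by averaging in [3]. Dependent inputs, and the exact exponent for colored inputs at a constant block length, are not treated here.

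## REFERENCES

[1] T.C. Hsia, "Convergence analysis of LMS and NLMS adaptive algorithms," Proc. IEEE ICASSP, pp. 667-670, 1983.

[2] B. Widrow, J.M. McCool, M.G. Larimore, and C.R. Johnson, Jr., "Stationary and nonstationary learning characteristics of the LMS adaptive filter," Proc. IEEE, Vol. 64, pp. 1151-1162, 1976.

[3] P. Jain, S.M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," Proc. COLT, 2018.

[4] J. Liu and S.J. Wright, "An accelerated randomized Kaczmarz algorithm," Math. Comp., Vol. 85, pp. 153-178, 2016.

[5] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," J. Fourier Anal. Appl., Vol. 15, pp. 262-278, 2009.

[6] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," J. Math. and Phys., Vol. 32, pp. 243-255, 1953.

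[7] V.I. Lebedev and S.A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," USSR Comput. Math. Math. Phys., Vol. 11, 1971.

[8] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," Proc. ICML, 2021; arXiv:2103.01338.

[9] J.M. Altschuler and P.A. Parrilo, "Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule," J. ACM, Vol. 72, 2025.

[10] J.M. Altschuler and P.A. Parrilo, "Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790.

[11] L. Bai, Y. Zeng, and B. Zhou, "Generalization of silver stepsize schedule to stochastic optimization," arXiv:2511.21917.

[12] "A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization," arXiv:2612.38556.

[13] "The sample cost of long gradient steps," arXiv:2612.50733.

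[14] I. Necoara, "Faster randomized block Kaczmarz algorithms," SIAM J. Matrix Anal. Appl., Vol. 40, pp. 1425-1452, 2019.

[15] G.A. Clark, S.K. Mitra, and S.R. Parker, "Block implementation of adaptive digital filters," IEEE Trans. Circuits Syst., Vol. CAS-28, pp. 584-592, 1981.

[16] L. Kuipers and H. Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.
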